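# Mean and Covariance Do Not Determine What Multiplicative SGD Can Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplicative Stochastic Gradient Descent (M-SGD) averages sample gradients with random weights that have the mean and covariance of minibatch sampling. Experiments and diffusion approximations suggest that all such noise classes behave like Gaussian noise with that covariance. We show that their learning times can differ exponentially. On a diagonal linear network with one routed product unit, M-SGD learns a parity with skewed label noise in $\mathrm{poly}(d,m,1/\gamma)$ steps. This holds for all nonnegative weights, every batch size $m$ and every small enough step size $\gamma$. Gaussian noise with exactly the same mean and covariance needs $2^{\Omega(d)}$ steps, and at polynomial precision no other architecture makes it efficient. Under a tail condition, the weights that overcome this barrier are exactly those for which $\mathbb E\sum_jw_j^4$ is at least inverse polynomial. For general juntas, these weights succeed with networks whose size is set by the statistical query leap exponent, while Gaussian noise is governed by a new exponent that can be arbitrarily larger. We also find the sharp time at which a relevant variable is selected. When selection needs a moment beyond the second, minibatching is the slowest of all nonnegative weight laws with its covariance.

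**Keywords:** Multiplicative Stochastic Gradient Descent, universality, diffusion approximation, diagonal networks, statistical queries, juntas

## 1 Introduction

Stochastic Gradient Descent (SGD) is commonly studied by replacing its noise with Gaussian noise of the same covariance [16]. Wu et al. [21] tested this replacement through M-SGD, in which the gradient is a randomly weighted sum of sample gradients. They observed that different weight laws with the same first two moments generalize alike. Bhattacharya and Jiang [7] proved universality results for the online version of M-SGD. They showed that the error of one step is asymptotically Gaussian, and that the iterates stay close to a diffusion for $O(1/\gamma)$ steps. Near a manifold of minimizers, the covariance also determines the limiting dynamics over $O(1/\gamma^2)$ steps [17]. The shape of the covariance can decide whether a sparse model is recovered [12].

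The question behind these results is whether noise classes with the same mean and covariance learn the same things. We show that they do not, even with small steps and large batches, and we identify the property of the weights that makes the difference. The two families treated in [7] end up on opposite sides. Nonnegative weights can use every moment of the label. Signed weights spread over very many samples can use only the first two, like Gaussian noise.

The mechanism is simple. In a diagonal network, one step multiplies each parameter by $1+\gamma G$, where $G$ is a weighted sum of sample correlations. The relative sizes of the parameters are therefore set by the growth rates $\mathbb E\log(1+\gamma G)$. Two features whose gradients first differ in the $r$-th moment have growth rates that differ by a multiple of $\gamma^r\,\mathbb E\sum_jw_j^r$. Nothing opposes this difference, so it decides the outcome after polynomially many steps.

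Several ingredients come from earlier work. The multiplicative form of the update is used in [4, 10, 12], and growth rates near invariant sets are studied in [8, 22]. Our lower bound follows the comparison with a null run used by Abbe and Sandon [3]. Leap exponents were introduced in [1] and extended to statistical queries in [13].

It is known that the law of the noise matters on exponentially long time scales [5] and can produce heavy tails [11]. The closest results on learning are [2, 3]. They show that SGD can emulate general learning algorithms, whereas gradient descent with isotropic or adversarial noise cannot. Their networks are built to simulate circuits, and their comparison noise does not have the covariance of SGD. Barzilai and Shamir [6] point out this mismatch of noise models and prove lower bounds for SGD itself on multi-index problems. Nonlinear functions of the label can also be obtained by reusing a batch [9, 14], changing the loss [13], or updating layers in turn on the same sample [20]. Here the loss is the squared loss and each sample is used once. The algorithms we compare differ only in the moments of the noise beyond the second.

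## 2 Preliminaries

The input $x$ is uniform on $\{\pm1\}^d$ and the label satisfies $|y|\le1$. We write $\chi_U(x)=\prod_{i\in U}x_i$. The excess risk of a predictor is $\mathcal E(f)=\mathbb E\,(f(x)-\mathbb E[y\mid x])^2$. The Euclidean, Frobenius and sub-exponential norms are $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_{\psi_1}$.

For a model $f_\theta$, put $l(\theta,x,y)=\frac12(f_\theta(x)-y)^2$, $g=\mathbb E\,l$ and $\sigma^2=\mathrm{Var}(\nabla l)$. We compare online M-SGD and Gaussian SGD:

$$\theta_{t+1}=\theta_t-\gamma\sum_{j=1}^nw_{j,t}\nabla l(\theta_t,x^{j,t},y^{j,t}),\tag{2.1}$$

$$\theta_{t+1}=\theta_t-\gamma\Big(\nabla g(\theta_t)+\frac1{\sqrt m}\sigma(\theta_t)Z_t\Big).\tag{2.2}$$

The samples are iid and the $Z_t$ are iid standard Gaussian vectors. The weight vectors are iid copies of $W=(w_1,\dots,w_n)$, independent of the samples. Define

$$\omega_r=\mathbb E\sum_{j=1}^nw_j^r,\qquad \omega=\min\{1,\omega_4\}.$$

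**Assumption 1.** $\sum_jw_j=1$ almost surely, and $\omega_2=1/m$ with $m\ge1$.

This follows from the minibatch mean and covariance in [7, Assumption 4]. It makes the conditional means and covariances of (2.1) and (2.2) equal at every $\theta$.

**Assumption 2.** $\mathbb E\exp(\kappa^{-1}\sum_jw_j^2)\le2$ for some constant $\kappa$.

Both assumptions are in force throughout.

**Remark 2.1.** Nonnegative weights satisfy Assumption 2 with $\kappa=2$. For them $\mathbb E\sum_jw_j\delta_{w_j}$ is a probability measure with mean $1/m$, so Jensen's inequality gives

$$m^{1-r}\le\omega_r\le m^{-1},\qquad r\ge2.\tag{2.3}$$

For $r\ge3$, the left inequality is an equality only if every nonzero weight equals $1/m$. This is minibatching.

**Remark 2.2.** The signed weights of [7, Assumption 6] are
$$w_j=\frac1n+\sqrt{\frac{n-m}{mn(n-1)}}\,(\zeta_j-\bar\zeta),$$
where the $\zeta_j$ are iid with a fixed sub-Gaussian law of variance one. They satisfy $\sum_jw_j^2\le1+n^{-1}\sum_j(\zeta_j-\mathbb E\zeta_j)^2$, which gives Assumption 2 uniformly in $m$ and $n$. They also satisfy $\omega_4\le C/(m^2n)$.

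In a *junta problem*, an unknown injection $\pi:[k]\to[d]$ selects $z=(x_{\pi(1)},\dots,x_{\pi(k)})$, and $y$ has a conditional law $\nu(\cdot\mid z)$. We assume that $\mathbb E[y\mid z]$ depends on all $k$ coordinates. Put
$$c_{j,U}=\mathbb E[y^j\chi_U(z)].$$
For $q\in\{1,2,\dots,\infty\}$, call $U\subset[k]$ *$q$-visible* if $c_{j,U}\ne0$ for some positive integer $j\le q$. Let $L_q$ be the least $L$ such that $[k]$ is covered by a sequence of $q$-visible sets, each adding at most $L$ new indices.

Then $L_1\ge L_2\ge L_\infty$. The exponent $L_1$ is the leap of [1], and $L_\infty$ is the statistical query leap of [13]. We will see that $L_2$ is the exponent of Gaussian SGD.

To state lower bounds for all architectures, we need a notion of precision. Let $R\ge1\ge\tau>0$. A *gradient method with budget* $(K,p,R,\tau)$ makes $K$ steps. At each step it chooses a model with at most $p$ parameters and a point $\theta$ with $\|f_\theta\|_\infty\le R$. It receives the stochastic gradient of (2.1) or (2.2), with an independent $N(0,\tau^2\|\partial_if_\theta\|_\infty^2)$ error added to coordinate $i$. Its choices and its final predictor may depend arbitrarily on what it has received. This covers momentum, adaptive steps, projection, pruning and restarts.

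## 3 Main Results

### 3.1 An Exponential Separation on One Network

Let $S\subset[d]$ be an unknown set of size $k$, and let

$$y=\tfrac12\chi_S(x)+x_J\,\xi.\tag{3.1}$$

Here $x,J,\xi$ are independent, $J$ is uniform on $S$, $|\xi|\le\frac12$ and $\mathbb E\xi=0$. We assume that $\xi$ is not symmetric, and let $r\ge3$ be the first odd integer with $\mathbb E\xi^r\ne0$. The regression function is a parity, and the label noise has constant conditional variance.

We train the network

$$f_\theta(x)=\frac12\sum_{i=1}^d(u_{i,+}^2-u_{i,-}^2)\,x_i+a\,\chi_{T(u)}(x),\qquad\theta=(u,a).\tag{3.2}$$

The first term is the usual diagonal linear network. The set $T(u)$ contains the $k$ indices with the largest values of $\max_s|u_{i,s}|$, with ties broken by index. Thus the linear part decides which inputs reach the nonlinear part, in the spirit of [15]. As usual for hard routing, gradients are computed with $T$ held fixed.

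**Theorem 1.** *Let $4\le k<d$ and $\delta=|\mathbb E\xi^r|/k$. There are $c,C>0$, depending only on $r$, such that the following holds for (3.1) and (3.2).*

*(a) Suppose that the weights are nonnegative, and that*
$$\gamma\le c\delta,\qquad K\ge C\delta^{-2}(m/\gamma)^{2r-2}\log d.$$
*Start M-SGD from $a=0$ and $u_{i,s}=\alpha>0$, where $\alpha^2\le(2Kd^5)^{-1}$. Then for every $S$,*
$$\mathbb E\min\{1,\mathcal E(f_{\theta_K})\}\le\gamma+4/d.$$

*(b) Let $S$ be uniformly random. For all $\gamma,m,K$ and every starting point independent of $S$, Gaussian SGD satisfies*
$$\mathbb P\Big(\mathcal E(f_{\theta_t})\ge\tfrac14\ \text{for all }t\le K\Big)\ge1-(K+1)\,d^2\binom dk^{-1}.$$

All proofs are collected in the Appendix. Part (a) concerns a single unmodified run of (2.1). For $k=\lfloor d/2\rfloor$ and fixed $\xi$, it takes $\mathrm{poly}(d,m,1/\gamma)$ steps. Gaussian SGD does no better than the zero predictor for $2^d/\mathrm{poly}(d)$ steps.

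**Remark 3.1.** The separation does not come from the routing. Freeze $a=0$, so that (3.2) is a smooth diagonal linear network. The proof of (a) still gives $T(u_K)=S$ with probability at least $1-4/d$.

On the other hand, $\mathbb E[y^j\mid x]$ is a combination of $1$ and $\chi_S$ for $j<r$. A moment of order $j$ of $\nabla l$ pairs such functions with polynomials in $x$ of degree at most $2j$. So if $k\ge2r$, all moments of $\nabla l$ of order below $r$ are independent of $S$ at every $u$. In particular, the coefficients of the diffusion approximation do not depend on $S$.

Every odd $r\ge3$ occurs: let $\xi$ have density $1+P_r(2t)$ on $[-\frac12,\frac12]$, where $P_r$ is the Legendre polynomial. Hence no fixed number of moments of the gradient determines which variables SGD selects.

### 3.2 What Non-Gaussian Weights Can Learn

We now turn to arbitrary juntas and allow signed weights. For a family of features $\phi$ and a fixed bias $b$, the diagonal network is

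$$f_u(x)=b+\frac12\sum_\phi u_\phi^2\,\phi(x).\tag{3.3}$$

A *run* consists of $K$ steps on (3.3), each followed by projection onto the ball $|u|^2\le1/K$. It starts from equal positive parameters in that ball. The projection multiplies all parameters by one common factor.

> **Algorithm 1: Train and prune**
>
> **Input:** degree $L$, step size $\gamma$, length $K$, constant $A$.
>
> 1. Set $\hat S=\emptyset$, and repeat steps 2–4 $k$ times.
> 2. For each $s\in\{\pm1\}^{\hat S}$ and $b\in\{0,1\}$, make a run with the features $\mathbf 1\{x_{\hat S}=s,\ \chi_V(x)=\pm1\}$, where $V\subset[d]\setminus\hat S$ and $1\le|V|\le L$.
> 3. In each run, mark $V$ if one of its two parameters exceeds the median parameter by more than the factor $\exp(A\gamma\sqrt{K\log d})$.
> 4. Add all marked sets to $\hat S$.
> 5. Train the table $f(x)=a(x_{\hat S})$ from $a=0$ for $K$ steps, and output it.

Each run has at most $2d^L$ parameters.

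**Theorem 2.** *Fix $\nu$ and $\kappa$. There are constants $A,C,c>0$ with the following property. Let $d\ge C$, $K=\lceil(m/\gamma)^C\log d\rceil$ and $0\le\tau\le1/K$. Run Algorithm 1 at precision $\tau$ in any of these cases:*

*(a) M-SGD with nonnegative weights, $L=L_\infty$ and $\gamma\le c$;*

*(b) M-SGD with arbitrary weights, $L=L_\infty$ and $\gamma\le c\,\omega^C/\log d$;*

*(c) Gaussian SGD, $L=L_2$ and $\gamma\le c/(m\log d)$.*

*Then $\hat S=\pi([k])$ with probability at least $1-C/d$. Given this event, the expected excess risk is at most $3\gamma$.*

For fixed $m$ and $\gamma$, case (a) learns every junta in $O(\log d)$ steps with $O(d^{L_\infty})$ parameters.

### 3.3 What Gaussian Noise Cannot Learn

For $I\subsetneq[k]$, define
$$\Gamma_I=\sum_{U\not\subset I}c_{1,U}^2,\qquad\varrho_I=\sum_{j=1}^2\sum_{U\not\subset I}|c_{j,U}|\binom{d-|I|}{|U\setminus I|}^{-1/2}.$$

**Theorem 3.** *Let $\pi$ be uniformly random. For every $I\subsetneq[k]$, the output $\hat f$ of any gradient method with budget $(K,p,R,\tau)$ satisfies*
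$$\mathbb E\,\mathcal E(\hat f)\ \ge\ \Gamma_I-C\,\frac{Rp\sqrt K}{\tau^2}\,\varrho_I-CK\Big(\frac{R\sqrt p}{\tau}\Big)^3\sqrt{\omega_4},$$
*where $C$ depends only on $\kappa$. For Gaussian SGD the last term is absent and $C$ is absolute. For fixed $\nu$, there is an $I$ with $\Gamma_I>0$ and $\varrho_I=O(d^{-L_2/2})$.*

Thus Gaussian SGD needs $KR^2p^2\tau^{-4}\ge c\,d^{L_2}$ on every architecture. Together with Theorem 2(c), this shows that its complexity for fixed $m$ is $d^{\Theta(L_2)}$. By Remark 2.2, the same lower bound holds for the signed weights of [7] once $n$ exceeds a polynomial in the budget.

The gap between $L_2$ and $L_\infty$ does not require label noise.

**Example 1.** For $i\in[k]$, let $A_i,B_i$ be independent uniform subsets of $[k]$, and let $C_i=A_i\triangle B_i\triangle\{i\}$. Each of these $3k$ sets is uniformly distributed, and so is the symmetric difference of any two. For large $k$, Hoeffding's inequality and a union bound give a choice in which all these sets and differences have size at least $k/3$. Fix such a choice and put
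$$y=\frac1{3k}\sum_{i=1}^k\big(\chi_{A_i}+\chi_{B_i}+\chi_{C_i}\big)(z).$$
The nonconstant terms of $y$ and $y^2$ have degree at least $k/3$, so $L_2\ge k/3$. But $\mathbb E[y^3z_i]\ge6(3k)^{-3}$ for every $i$, so $L_\infty=1$.

For the problem (3.1), the upper and lower bounds classify all weight laws.

**Corollary 1.** *Let the weight law depend on $d$, with $\kappa$ fixed. Consider (3.1) with $k=\lfloor d/4\rfloor$, uniformly random $S$, and a fixed $\xi$ with $\mathbb E\xi^3\ne0$. The following are equivalent.*

*(i) Some gradient method using these weights, with $K,p,R,1/\tau$ polynomial in $d$, has $\mathbb E\,\mathcal E(\hat f)\to0$.*

*(ii) $\mathbb E\sum_jw_j^4\ge d^{-C}$ for some $C$ and all large $d$.*

*When they hold, two runs of a diagonal network with $2d$ parameters recover $S$.*

One moment decides the matter because a lower bound on $\omega_4$ forces lower bounds on all higher even $\omega_r$. The same inequality underlies Pawula's theorem [18] on truncations of the Kramers–Moyal expansion.

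### 3.4 The Sharp Selection Time

Consider one run with $b=0$, $\tau=0$ and the $2d$ features $\mathbf 1\{x_i=\pm1\}$. Fix $\nu$. Let $r$ be the least order for which $c_*=\max_i|\mathbb E[y^rz_i]|$ is positive, and assume that $2\le r<\infty$. Define
$$K_*=\frac{2r^2\,\mathbb E y^2}{c_*^2}\cdot\frac{\log d}{m\,\omega_r^2\,\gamma^{2r-2}}.$$

**Theorem 4.** *Let $d\to\infty$ and $\gamma\to0$. Let $m$, $n$ and the nonnegative weight law vary arbitrarily. Take $K=\lceil\eta K_*\rceil$ with $\eta>0$ fixed. The probability that the largest parameter belongs to a relevant variable tends to $1$ if $\eta>1$, and to $0$ if $\eta<1$.*

For $r=2$ we have $\omega_2=1/m$, so the threshold is universal, including its constant. For $r\ge3$, Remark 2.1 shows that minibatching has the largest threshold among all nonnegative weights with the same $m$.

**Example 2.** The Dirichlet weights of [7] have parameter $\beta=(m-1)/(n-m)$, so
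$$\omega_r=\prod_{j=1}^{r-1}\frac{\beta+j}{n\beta+j}.$$
If $m\to\infty$ and $m/n\to0$, then $\omega_r\sim(r-1)!\,m^{1-r}$. This is the regime of the central limit theorem in [7]. Yet these weights select a relevant variable $((r-1)!)^2$ times sooner than minibatching.

## 4 Discussion

Our results are consistent with the bounds of [7], which concern $O(1/\gamma)$ steps. In Theorem 4, the third moment of minibatch noise takes over after about $m^3\gamma^{-4}\log d$ steps. This is later than the usual diffusion time scales, but it is still polynomial. A small step size or a large batch therefore postpones the failure of universality by only a polynomial factor.

The results have limits. If the label takes at most three values, then $L_2=L_\infty$, and the separation of exponents disappears. The two bounds for Gaussian SGD differ by a factor of two in the exponent of the network size. We do not claim that $L_\infty$ is a lower bound for M-SGD on arbitrary models, since the networks of [2, 3] go beyond statistical queries. Finally, Algorithm 1 works in stages. It would be interesting to obtain its guarantee from one run of a fully connected network.

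## References

[1] E. Abbe, E. Boix-Adserà and T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT, 2023.

[2] E. Abbe, P. Kamath, E. Malach, C. Sandon and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021.

[3] E. Abbe and C. Sandon. On the universality of deep learning. NeurIPS, 2020.

[4] E. Amid and M. K. Warmuth. Winnowing with gradient descent. COLT, 2020.

[5] W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. ICML, 2024.

[6] D. Barzilai and O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.

[7] R. Bhattacharya and T. Jiang. Non asymptotic analysis of online multiplicative stochastic gradient descent. arXiv:2112.07110.

[8] F. Chen, D. Kunin, A. Yamamura and S. Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. NeurIPS, 2023.

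[9] Y. Dandi, E. Troiani, L. Arnaboldi, L. Pesce, L. Zdeborová and F. Krzakala. The benefits of reusing batches for gradient descent in two-layer networks. ICML, 2024.

[10] M. Even, S. Pesme, S. Gunasekar and N. Flammarion. (S)GD over diagonal linear networks: implicit bias, large stepsizes and edge of stability. NeurIPS, 2023.

[11] L. Hodgkinson and M. W. Mahoney. Multiplicative noise and heavy tails in stochastic optimization. ICML, 2021.

[12] J. Z. HaoChen, C. Wei, J. D. Lee and T. Ma. Shape matters: understanding the implicit bias of the noise covariance. COLT, 2021.

[13] N. Joshi, T. Misiakiewicz and N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. NeurIPS, 2024.

[14] J. D. Lee, K. Oko, T. Suzuki and D. Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. NeurIPS, 2024.

[15] I. Lemhadri, F. Ruan, L. Abraham and R. Tibshirani. LassoNet: a neural network with feature sparsity. JMLR 22, 2021.

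[16] Q. Li, C. Tai and W. E. Stochastic modified equations and dynamics of stochastic gradient algorithms I. JMLR 20, 2019.

[17] Z. Li, T. Wang and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.

[18] R. F. Pawula. Approximation of the linear Boltzmann equation by the Fokker–Planck equation. Physical Review 162, 1967.

[19] W. F. Stout. *Almost Sure Convergence*. Academic Press, 1974.

[20] K. C. Tsiolis, A. Mousavi-Hosseini and M. A. Erdogdu. From information to generative exponent: learning rate induces phase transitions in SGD. arXiv:2510.21020.

[21] J. Wu, W. Hu, H. Xiong, J. Huan, V. Braverman and Z. Zhu. On the noisy gradient descent that generalizes as SGD. ICML, 2020.

## Appendix

### Growth rates

For a bounded random variable $X$, let $G(X)=\sum_jw_jX_j$, where the $X_j$ are iid copies of $X$ independent of $W$. For Gaussian SGD, let $G(X)$ have law $N(\mathbb EX,\mathrm{Var}(X)/m)$ instead. Hoeffding's lemma given $W$, followed by Assumption 2, shows that

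$$\|G(X)\|_{\psi_1}\le C_\kappa\|X\|_\infty.\tag{A.1}$$

The same bound holds in the Gaussian case. Let $[\,\cdot\,]$ denote truncation to $[-\frac12,\frac12]$, and put
$$h(v)=\log(1+[\gamma v]),\qquad\lambda(X)=\mathbb E\,h(G(X)).$$

**Lemma A.1.** *Let the weights be nonnegative and $\gamma\le1/12$. Suppose that $|X|,|X'|\le3$, that their moments of order below $r$ agree, and that $\mathbb EX^r-\mathbb EX'^r=\Delta$. Then*
$$\lambda(X)-\lambda(X')=\frac{(-1)^{r-1}}r\,\gamma^r\omega_r\,\big(\Delta+O(\gamma)\big),$$
*where the implied constant depends only on $r$.*

*Proof.* Condition on $W$, and replace $X_j'$ by $X_j$ one index at a time. Let $R_j$ be the sum of the other terms at the $j$-th replacement. It is conditionally independent of $X_j$ and $X'_j$. All arguments of $h$ in the expansion below lie in $[-3,3]$, where
$$h^{(r)}=(-1)^{r-1}(r-1)!\,\gamma^r(1+O(\gamma)),\qquad h^{(r+1)}=O(\gamma^{r+1}).$$
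By Taylor's formula at $R_j$, the replacement changes the conditional expectation by
$$\frac{w_j^r\Delta}{r!}\,\mathbb E[h^{(r)}(R_j)\mid W]+O(\gamma^{r+1}w_j^{r+1}).$$
Use $w_j^{r+1}\le w_j^r$, sum over $j$, and average over $W$. ∎

For signed weights an odd $\omega_r$ may vanish. The next lemma uses the bias to move the signal to the following even order.

Let $F$ be an event, $\chi$ a $\pm1$-valued variable, and $B$ an independent fair $\{0,1\}$-valued coin. Put

$$X_b^\pm=(y-b)\mathbf 1_F\mathbf 1\{\chi=\pm1\},\qquad X_b^0=(y-b)\mathbf 1_FB.\tag{A.2}$$

For $j\ge1$ we have
$$\mathbb E(X_b^\pm)^j-\mathbb E(X_b^0)^j=\pm\Delta_j(b),\qquad\text{where }\Delta_j(b)=\tfrac12\mathbb E[(y-b)^j\mathbf 1_F\chi].$$

**Lemma A.2.** *Suppose that $\Delta_j(0)=0$ for $0\le j<r$ and that $\Delta=\Delta_r(0)\ne0$. There is $c>0$, depending only on $r$ and $\kappa$, such that if $\gamma\le c\,\omega^r|\Delta|$, then for some $b\in\{0,1\}$ and some sign,*
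$$\lambda(X_b^\pm)-\lambda(X_b^0)\ge c\,\gamma^{r+1}\omega^r|\Delta|.$$

*Proof.* For even $j\ge4$, Jensen's inequality gives $\omega_j/\omega_2\ge(\omega_4/\omega_2)^{j/2-1}$. Since $\omega_2\le1$, it follows that $\omega_j\ge\omega^{j/2-1}$. Also $\omega_4^2\le\omega_2\omega_6\le C\omega_2$, and $\omega_1=1$.

For every $N$ and every real $v$, the function $h(v)$ differs from $\sum_{j\le N}(-1)^{j-1}(\gamma v)^j/j$ by at most $C_N|\gamma v|^{N+1}$. By (A.1), for $|X|\le2$,

$$\lambda(X)=\sum_{j=1}^N\frac{(-1)^{j-1}\gamma^j}{j}\,\mathbb E\,G(X)^j+O(\gamma^{N+1}).\tag{A.3}$$

The binomial theorem gives $\Delta_j(b)=0$ for $j<r$, $\Delta_r(b)=\Delta$, and
$$\Delta_{r+1}(b)=\Delta_{r+1}(0)-(r+1)b\Delta.$$
Expand $G(X)^j$ according to which sample indices coincide. The moments of $G(X_b^\pm)$ and $G(X_b^0)$ then agree below order $r$, and differ by $\pm\omega_r\Delta$ at order $r$.

Suppose that $r=1$, or $r$ is even, or $|\omega_r|\ge\omega_{r+1}/2$ with $r\ge3$ odd. In each case $|\omega_r|\ge c'\omega^r$, and (A.3) with $N=r$ proves the claim.

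It remains to treat odd $r\ge3$ with $|\omega_r|<\omega_{r+1}/2$. Since $\sum_jw_j=1$, we have $\mathbb E\sum_{i\ne j}w_i^rw_j=\omega_r-\omega_{r+1}$. So the moments of order $r+1$ differ by
$$\pm\Big(\omega_{r+1}\Delta_{r+1}(b)+(r+1)(\omega_r-\omega_{r+1})\,\Delta\,\mathbb EX_b^0\Big).$$
Here $\mathbb EX_b^0=\mathbb EX_0^0-b\beta$, with $\beta=\mathbb P(F)/2\le\frac12$. Hence (A.3) with $N=r+1$ gives
$$\lambda(X_b^\pm)-\lambda(X_b^0)=\pm P(b)+O(\gamma^{r+2}),$$
where $P$ is affine in $b$ and
$$|P(1)-P(0)|=\gamma^{r+1}|\Delta|\,\big|(1-\beta)\omega_{r+1}+\beta\omega_r\big|\ge\tfrac14\gamma^{r+1}|\Delta|\,\omega_{r+1}.$$
One of $|P(0)|$ and $|P(1)|$ is at least half of this bound. As $\omega_{r+1}\ge\omega^r$, the condition on $\gamma$ absorbs the remainder. ∎

### Proof of Theorem 1

*Part (a).* Take $c\le1/12$. Write $f_{\theta_t}=f_t^{\rm lin}+a_t\chi_{T_t}$, and let $t_0$ be the first $t$ with $\|f_t^{\rm lin}\|_\infty>1/K$. The update of $a$ is

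$$a_{t+1}=(1-\gamma)a_t+\gamma\sum_jw_{j,t}\big(y^{j,t}-f_t^{\rm lin}(x^{j,t})\big)\chi_{T_t}(x^{j,t}).\tag{A.4}$$

So $|a_t|\le2$ for $t\le t_0$.

Put $Y=y-a_t\chi_{T_t}(x)$, so that $|Y|\le3$. For $t<t_0$, step $t$ multiplies $u_{i,s}$ by $1+\gamma G_t+\gamma e_t$. Here $|e_t|\le1/K$, and given the past, $G_t$ has the law of $G(sx_iY)$. Therefore

$$\Big|\log\frac{u_{i,s}(t)}\alpha-\sum_{t'<t}h(G_{t'})\Big|\le2\gamma,\qquad t\le\min\{t_0,K\}.\tag{A.5}$$

We compare $sx_iY$ with $\varepsilon Y$, where $\varepsilon$ is an independent fair sign. Their even moments agree, and the odd moments of $\varepsilon Y$ vanish. For odd $j\le r$, conditionally on the past,
$$\mathbb E[x_iY^j]=\sum_{j'=0}^j\binom j{j'}\,\mathbb E\xi^{j'}\;\mathbb E\Big[x_i\,x_J^{j'}\big(\tfrac12\chi_S-a_t\chi_{T_t}\big)^{j-j'}\Big].$$
Terms with odd $j'<r$ vanish by the definition of $r$. For even $j'$, the power $j-j'$ is odd. The last factor is then a combination of $\chi_S$ and $\chi_{T_t}$, which are orthogonal to $x_i$. Only the term $j'=j=r$ remains.

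Thus the moments agree below order $r$, and at order $r$ they differ by
$$s\,\mathbf 1\{i\in S\}\,\mathbb E\xi^r/k.$$
This holds whatever the values of $a_t$ and $T_t$.

In particular $G_t$ has conditional mean zero. So $\prod_{t'<\min\{t,t_0\}}(1+\gamma G_{t'})$ is a positive martingale with mean one. By Ville's inequality, with probability at least $1-2/d$, none of these $2d$ martingales exceeds $d^2$. Then (A.5) gives $u_{i,s}\le2\alpha d^2$ up to time $\min\{t_0,K\}$. Hence $\|f^{\rm lin}\|_\infty\le2\alpha^2d^5\le1/K$ up to that time, which forces $t_0>K$.

Let $\Lambda=\gamma^r\omega_r\delta/r$. By Lemma A.1, if $c$ is small, the conditional means of $h(G_t)$ satisfy the following at every step $t<t_0$.

- For $i\in S$ and $s=\mathrm{sign}(\mathbb E\xi^r)$, the mean is at least $\lambda(\varepsilon Y)+\frac34\Lambda$.
- For $i\notin S$ and either $s$, the mean is at most $\lambda(\varepsilon Y)+\frac14\Lambda$.

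We also have $|h(G_t)|\le4\gamma$. By the maximal Azuma inequality, with probability at least $1-2/d$, all $2d$ centered sums stay within $C'\gamma\sqrt{K\log d}$ of zero up to time $\min\{t_0,K\}$. On both events, for $i\in S$, $i'\notin S$ and $K/2\le t\le K$,
$$\log\frac{\max_su_{i,s}(t)}{\max_su_{i',s}(t)}\ge\frac{K\Lambda}4-2C'\gamma\sqrt{K\log d}-4\gamma>0.$$
The last inequality follows from (2.3) and the choice of $K$. So $T_t=S$ throughout this interval.

Finally, put
$$N=\gamma\sum_{t=\lceil K/2\rceil}^{K-1}(1-\gamma)^{K-1-t}\sum_jw_{j,t}\big(y^{j,t}\chi_S(x^{j,t})-\tfrac12\big).$$
The inner sums are independent and centered, with variance at most $1/4$. So $\mathbb EN^2\le\gamma/4$. On the two events above, (A.4) gives
$$\sqrt{\mathcal E(f_{\theta_K})}\le|a_K-\tfrac12|+\frac1K\le|N|+3(1-\gamma)^{K/2-1}+\frac2K.$$
Since $K\ge C\gamma^{-4}$, we obtain $\mathcal E(f_{\theta_K})\le2N^2+\gamma/2$ with probability at least $1-4/d$. This proves (a).

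*Part (b).* We have $\mathbb E[y\mid x]=\frac12\chi_S$ and $\mathbb E[y^2\mid x]=\frac14+\mathbb E\xi^2$. So $S$ enters $\nabla g$ and $\sigma^2$ only through
$$\mathbb E[\chi_S\nabla f]\qquad\text{and}\qquad\mathbb E[\chi_S\,f\,\nabla f\,\nabla f^{\mathsf T}].$$
The function $f$ and its partial derivatives are combinations of the $x_i$ and $\chi_T$. A product of at most three of these characters is some $\chi_U$ with $|U|\le3$ or $|U\triangle T|\le2$. As $k\ge4$, both expectations vanish when $|S\triangle T|>2$.

Run a second Gaussian SGD with the same start and the same $Z_t$, for symmetric labels $\pm(\frac14+\mathbb E\xi^2)^{1/2}$ independent of $x$. This chain is independent of $S$. It agrees with the true chain up to and including the first time that $|S\triangle T_t|\le2$.

For each $T$, at most $1+k(d-k)\le d^2$ sets $S$ satisfy $|S\triangle T|\le2$. A union bound over $t\le K$ gives the stated probability that this never happens. When $T_t\ne S$, the function $f_{\theta_t}$ is orthogonal to $\chi_S$, so its excess risk is at least $1/4$. ∎

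### Proof of Theorem 2

**Lemma A.3.** *Consider a run with at most $2d^L$ features, where $|\phi|\le1$, $|b|\le1$ and $\tau\le1/K$. There are $A,C,c>0$, depending only on $L$ and $\kappa$, with the following property. Suppose that $K\ge C\log d$. Suppose also that either $\gamma\le c/\log(Kd)$, or the run uses nonnegative weights and $\gamma\le1/12$. Then, with probability at least $1-1/d$, all parameters remain positive, and at the end of the run*
$$\Big|\log\frac{u_\phi}{u_{\phi'}}-K\big(\lambda((y-b)\phi)-\lambda((y-b)\phi')\big)\Big|\le A\gamma\sqrt{K\log d}\quad\text{for all }\phi,\phi'.$$

*Proof.* The projection does not change ratios, and it ensures that $\|f-b\|_\infty\le1/K$. Fix $\phi$. Before projection, step $t$ multiplies $u_\phi$ by $1+\gamma G_t+\gamma e_t$, where the $G_t$ are iid copies of $G((y-b)\phi)$ and $\|e_t\|_{\psi_1}\le C/K$.

For M-SGD, $e_t$ is the sum of $-G((f-b)\phi)$ and the precision error, so the bound follows from (A.1) applied conditionally. For Gaussian SGD, the relevant coordinate is conditionally Gaussian. Its mean and standard deviation are within $1/K$ of their values at $f=b$. Its standardized versions are iid in $t$, and we use them to define $G_t$.

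The following bounds hold for all features simultaneously, with probability at least $1-1/d$:
$$\max_t|\gamma G_t|\le\tfrac14,\qquad\max_t|e_t|\le1,\qquad\sum_t|e_t|\le C'\log d,$$
$$\Big|\sum_th(G_t)-K\lambda((y-b)\phi)\Big|\le C'\gamma\sqrt{K\log d}.$$
The first is automatic for nonnegative weights, and otherwise follows from (A.1) and a union bound. The second is a union bound. The third follows from $\|\sum_t|e_t|\|_{\psi_1}\le C$. The last is Bernstein's inequality, since $|h(G_t)|\le2\gamma|G_t|$.

On this event all multipliers are positive and $|\log(1+\gamma G_t+\gamma e_t)-h(G_t)|\le2\gamma|e_t|$. Summing over $t$ proves the lemma. ∎

*Proof of Theorem 2.* Choose $C$ large and then $c$ small. In cases (b) and (c) we have $m\le1/\gamma$; in (b) this uses $\omega_2\ge c'\omega^2$. So Lemma A.3 applies in all three cases.

Suppose that $\hat S\subset\pi([k])$ at the start of a round. For a run indexed by $(s,b)$, use (A.2) with $F=\{x_{\hat S}=s\}$ and $\chi=\chi_V$. If $V$ contains an irrelevant variable, then $\chi_V$ is a fair sign independent of $(y,x_{\hat S})$. Both features of $V$ then have growth rate $\lambda(X_b^0)$. Call such features *null*.

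More than half of the features are null, so the median lies between two null parameters. On the event of Lemma A.3, no null feature is marked. Moreover, $V$ is marked whenever one of its features satisfies

$$\lambda(X_b^\pm)-\lambda(X_b^0)>2A\gamma\sqrt{(\log d)/K}.\tag{A.6}$$

In particular, $\hat S$ remains a subset of $\pi([k])$.

Suppose that $\hat S\ne\pi([k])$. Let $q=\infty$ in cases (a) and (b), and $q=2$ in case (c). In a sequence defining $L_q$, take the first set $U$ with $\pi(U)\not\subset\hat S$. Then $V=\pi(U)\setminus\hat S$ has between $1$ and $L_q$ elements.

For some $j\le q$ we have $c_{j,U}\ne0$. This coefficient is a signed sum over $s$ of $\mathbb E[y^j\mathbf 1\{x_{\hat S}=s\}\chi_V]$. So for some $s$ there is a least $r\le q$ with $\Delta_r(0)\ne0$. We have $\Delta_0=0$, because $V$ is nonempty and disjoint from $\hat S$. Only finitely many such configurations arise from $\nu$. Hence $r\le r_0$ and $|\Delta_r(0)|\ge c_0$, for constants depending only on $\nu$.

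For a suitable bias and sign, the left side of (A.6) is therefore at least:

- $c'(\gamma/m)^{r_0}$ in case (a), by Lemma A.1 and (2.3);
- $\gamma^{r_0+2}$ in case (b), by Lemma A.2;
- $\gamma^3$ in case (c), since (A.3) gives $\gamma|\Delta|+O(\gamma^2)$ for $r=1$ and $\gamma^2|\Delta|/(2m)+O(\gamma^3)$ for $r=2$.

The choice of $K$ now gives (A.6). So each round adds a relevant variable until all are found. There are at most $k2^{k+1}$ runs, which gives the probability bound.

For the final stage, let $a^*$ be the table of $\mathbb E[y\mid x_{\hat S}]$, and put $\beta=2^{-k}$ and $D_t=\mathbb E|a_t-a^*|^2$. A sample gradient has mean $\beta(a-a^*)$ and second moment at most $\beta|a-a^*|^2+1$. Hence
$$D_{t+1}\le(1-\gamma\beta)^2D_t+\frac{\gamma^2}m(\beta D_t+1)+\gamma^2\tau^22^k\le(1-\gamma\beta)D_t+2\gamma^2.$$
The expected excess risk is $\beta D_K\le(1-\gamma\beta)^K+2\gamma\le3\gamma$. ∎

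### Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Divide coordinate $i$ of each gradient by $\|\partial_if\|_\infty$, and discard coordinates for which this is zero. The sample gradient becomes $(f-y)\psi(x)$ with $\psi(x)\in[-1,1]^p$, and the precision error becomes $N(0,\tau^2\mathrm{Id})$. Let $\mu$ and $\Sigma$ be the mean and covariance of the sample gradient.

We first reduce to Gaussian answers. For a Borel set $B$, the function $v\mapsto\mathbb P(v+\tau Z\in B)$ has third directional derivatives bounded by $C\tau^{-3}$. Centered sample gradients have norm at most $4R\sqrt p$. Given $W$, replace them one at a time by $N(0,\Sigma)$ vectors. The law of the answer changes in total variation by at most
$$C\Big(\frac{R\sqrt p}\tau\Big)^3\,\mathbb E\sum_j|w_j|^3\le C\Big(\frac{R\sqrt p}\tau\Big)^3\sqrt{\omega_4},$$
where we used Cauchy–Schwarz and $\omega_2\le1$. Over $K$ steps these errors add up.

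It remains to consider answers with law $N(\mu,v\Sigma+\tau^2\mathrm{Id})$, where $v=\sum_jw_j^2$ is revealed to the method. By Assumption 2, $\mathbb Ev^2\le C$. For Gaussian SGD no replacement is needed, and $v=1/m$.

Condition on the restriction of $\pi$ to $I$. In the *null problem*, draw the label from its conditional law given $z_I$. The true and null values of $\mathbb E[y^j\mid x]$ differ by
$$H_j=\sum_{U\not\subset I}c_{j,U}\,\chi_{\pi(U)},\qquad j=1,2.$$
Each $\pi(U)$ is uniform over $\binom{d-|I|}{|U\setminus I|}$ sets. By the inequalities of Bessel and Minkowski, every fixed vector-valued function $\Phi$ satisfies

$$\mathbb E_\pi\big|\mathbb E_x[H_j\Phi]\big|^2\le\varrho_I^2\,\mathbb E_x|\Phi|^2.\tag{A.7}$$

Fix $f$ and $\psi$, and let $\mu_0,\Sigma_0$ be the null mean and covariance. Then $\mu-\mu_0=-\mathbb E[H_1\psi]$, and
$$\Sigma-\Sigma_0=\mathbb E\big[(H_2-2fH_1)\psi\psi^{\mathsf T}\big]-(\mu\mu^{\mathsf T}-\mu_0\mu_0^{\mathsf T}).$$
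Since $|\mu|,|\mu_0|\le2R\sqrt p$, inequality (A.7) gives
$$\mathbb E_\pi|\mu-\mu_0|^2\le p\varrho_I^2,\qquad\mathbb E_\pi\|\Sigma-\Sigma_0\|_F^2\le49R^2p^2\varrho_I^2.$$

For covariance matrices $M_0,M\succeq\tau^2\mathrm{Id}$,
$$\mathrm{KL}\big(N(\mu_0,M_0)\,\|\,N(\mu,M)\big)\le\frac{|\mu-\mu_0|^2}{2\tau^2}+\frac{\|M-M_0\|_F^2}{2\tau^4}.$$
Indeed, the covariance part is at most its symmetrization, which equals $\frac12\mathrm{Tr}\big(M^{-1}(M-M_0)M_0^{-1}(M-M_0)\big)$.

Let $P_0$ and $P_\pi$ be the laws of the whole interaction in the null and true problems. Under $P_0$, the choices of the method do not depend on the unrevealed part of $\pi$. The chain rule therefore gives
$$\mathbb E_\pi\mathrm{KL}(P_0\|P_\pi)\le CKR^2p^2\varrho_I^2\,\tau^{-4}.$$

We may truncate $\hat f$ to $[-1,1]$, which can only lower its risk. By Parseval's identity,
$$\mathcal E(\hat f)\ge\Gamma_I-2\,\mathbb E_x[\hat fH_1].$$
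The quantity $\mathbb E_x[\hat fH_1]$ is bounded by one in absolute value. Under $P_0$ its mean is at most $\varrho_I$, by (A.7). Pinsker's inequality and the replacement error transfer this bound to the true interaction. This proves the displayed inequality of the theorem.

For the last claim, start from $I=\emptyset$. Keep adding $2$-visible sets that bring fewer than $L_2$ new indices, until $I$ no longer grows. By the definition of $L_2$, the resulting $I$ is not $[k]$, so $\Gamma_I>0$. Every $2$-visible $U\not\subset I$ has $|U\setminus I|\ge L_2$. Hence $\varrho_I=O(d^{-L_2/2})$. ∎

*Proof of Corollary 1.* For (3.1), we have $\Gamma_\emptyset=\frac14$ and $\varrho_\emptyset=\frac12\binom dk^{-1/2}$, which is exponentially small. If (ii) fails, then $\omega_4$ decays faster than every power of $d$ along a subsequence. Along it, Theorem 3 gives $\mathbb E\,\mathcal E(\hat f)\ge\frac14-o(1)$ for every polynomial budget.

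Suppose that (ii) holds. Perform the first round of Algorithm 1 with
$$L=1,\qquad\gamma=\frac{c\,\omega^3}{d\log d},\qquad K=\lceil\gamma^{-10}\rceil,\qquad\tau=1/K.$$
For each $i\in S$, Lemma A.2 applies with $F$ the whole space, $\chi=x_i$, $r=3$ and $\Delta=\mathbb E\xi^3/(2k)$. In one of the two runs, it gives a feature of $i$ whose growth rate exceeds the null rate by at least $\gamma^5$. So (A.6) holds for large $d$.

At least three quarters of the features are null. As in the proof of Theorem 2, we get $\hat S=S$ with probability at least $1-2/d$. The predictor $\frac12\chi_{\hat S}$ then gives (i). ∎

### Proof of Theorem 4

We use Kolmogorov's exponential bounds [19, Theorem 5.2.2] in the following form. Let $\zeta_t$ be independent and centered, with $|\zeta_t|\le M$ and total variance $v$. If $\rho\to\infty$ and $\rho M/\sqrt v\to0$, then

$$\log\mathbb P\Big(\sum_t\zeta_t>\rho\sqrt v\Big)=-(1+o(1))\,\rho^2/2.\tag{A.8}$$

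For the feature $\phi=\mathbf 1\{x_i=s\}$, put
$$G_{t,\phi}=\frac12\sum_jw_{j,t}\,y^{j,t}+\frac s2\sum_jw_{j,t}\,y^{j,t}x_i^{j,t}.$$
Let $\mathcal G$ be generated by all weights and labels. Fix a feature $\phi_0$ of an irrelevant variable, and set
$$\zeta_{t,\phi}=h(G_{t,\phi})-\mathbb E[h(G_{t,\phi_0})\mid\mathcal G].$$
As in (A.5), $\log u_\phi$ equals $\sum_{t<K}\zeta_{t,\phi}+O(\gamma)$, plus a term common to all features.

Put $v=\gamma^2K\,\mathbb Ey^2/(4m)$. Since $m\omega_r\le1$ and $r\ge2$, we have $K/m\ge c\gamma^{-2}\log d$. Hence $v\ge c'\log d$, and the $O(\gamma)$ error is negligible.

Consider first the irrelevant variables. Given $\mathcal G$, the $\zeta_{t,\phi}$ are centered and bounded by $C\gamma$. They are independent over $t$ and over distinct variables $i$. Since $h'=\gamma(1+O(\gamma))$ on $[-1,1]$, their total conditional variance is
$$(1+O(\gamma))\,\frac{\gamma^2}4\sum_{t<K}\sum_jw_{j,t}^2(y^{j,t})^2.$$
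The inner sums are iid in $[0,1]$ with mean $\mathbb Ey^2/m$, and $K/m\to\infty$. By Chebyshev's inequality, the total variance is $(1+o_{\mathbb P}(1))v$.

We can therefore apply (A.8) conditionally, with $\rho$ of order $\sqrt{\log d}$. Use a union bound over all irrelevant features for the upper estimate. Use independence of the $d-k$ features with $s=+1$ for the lower estimate. This gives
$$\max_{\phi\ \rm irrelevant}\sum_t\zeta_{t,\phi}=(1+o_{\mathbb P}(1))\sqrt{2v\log d}.$$

For a relevant feature, the $\zeta_{t,\phi}$ are iid with mean $\lambda(y\phi)-\lambda(y\phi_0)$. Since $r\ge2$, we have $\mathbb E[yx_i]=0$. So the second sum in $G_{t,\phi}$ has second moment $\mathbb Ey^2/m$, and $\mathbb E\zeta_{t,\phi}^2\le C\gamma^2/m$. By Lemma A.1 and Chebyshev's inequality for these $2k$ features,
$$\max_{\phi\ \rm relevant}\sum_t\zeta_{t,\phi}=(1+o(1))\frac{K\gamma^r\omega_rc_*}{2r}+O_{\mathbb P}(\sqrt v)=\big(\sqrt\eta+o_{\mathbb P}(1)\big)\sqrt{2v\log d}.$$
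The last equality follows from the definition of $K_*$. Comparing the two maxima proves the theorem. ∎
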